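# The Minimax Regret of Black-Box Expert Algorithms on Subsets of the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Putta and Shetty showed that Exp2, which treats the vertices of $\{0,1\}^n$ as unrelated experts, nevertheless attains the optimal regret $O(n\sqrt T)$ under $L_\infty$ losses. This is a factor $\sqrt n$ below its generic guarantee. We determine how much of this gain any black-box expert algorithm can keep on subsets of the hypercube. For $T\ge n\log^2 n$ the answer is a factor $\log n$: the minimax regret of such algorithms is $\Theta(n^{3/2}\sqrt T/\log n)$. We give matching upper and lower bounds for every horizon and every bound on the size of the decision set. The algorithms and the hard sets are explicit.

We also determine the minimax regret for experts whose loss matrix has max-norm at most one. With arbitrarily many experts it is $(\pi+o(1))T/\log T$. Our constructions give negative answers to two open problems of Hazan, Koren, Livni and Mansour (COLT 2016), on the max-norm and on approximate rank.

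## 1 Introduction

A player faces $N$ experts for $T$ rounds. In round $t$ it chooses a distribution $p_t$ on $[N]$ and then observes a loss $L_t(i)$ for every expert $i$. Its regret is
$$\mathcal R_T=\sum_{t=1}^T p_t^\top L_t-\min_{i\in[N]}\sum_{t=1}^T L_t(i).$$

Online linear optimization on a set $K\subseteq\{0,1\}^n$ with full information is an instance of this game. Number the elements of $K$ as $X^{(1)},\dots,X^{(N)}$ and put $L_t(i)=l_t^\top X^{(i)}$. We make the $L_\infty$ assumption $\|l_t\|_\infty\le1$. There are two kinds of algorithms for this problem.

1. *Geometric algorithms* see the vectors $X^{(i)}$ and $l_t$. Mirror descent is an example.
2. *Black-box algorithms* see only $L_1,L_2,\dots$. They may be randomized, and may be tuned to $n$, $T$ and even the set $K$. They are not told which expert is which element of $K$.

Exp2 plays $p_t(i)\propto\exp(-\eta\sum_{s<t}L_s(i))$, so it is a black-box algorithm. So is every other general-purpose expert algorithm run on $K$, including AdaHedge, NormalHedge, Squint and regret matching.

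Geometric algorithms have regret $O(n\sqrt T)$ on every $K$ (Koolen et al., 2010). The generic bound for Exp2 is only $O(n^{3/2}\sqrt T)$. Putta and Shetty (2019) showed that on the entire hypercube Exp2 coincides with a mirror descent algorithm, and so has regret $O(n\sqrt T)$. On that set, ignoring the coordinates costs nothing in regret. We ask whether a suitable black-box algorithm can do as well on every $K$.

### 1.1 Our Contributions

All logarithms are natural, and all hidden constants are absolute. For $N\ge2$ and $T\ge1$ define
$$\Lambda(N,T)=\min\left\{\frac{T}{\log(2T)},\ \ \log N+\frac{\sqrt{T\log N}}{\log(2+\log N)}\right\}.$$

**Proposition 1.** There is a black-box algorithm with regret $O(n\,\Lambda(N,T))$ on every $K\subseteq\{0,1\}^n$ with $|K|\le N$.

**Proposition 2.** For all $n,T\ge1$ and $2\le N\le2^n$ there is a set $K\subseteq\{0,1\}^n$ with $|K|\le N$ and the following property. For every black-box algorithm, some numbering of $K$ and some fixed sequence of $L_\infty$ losses give $\mathbb E[\mathcal R_T]=\Omega(n\,\Lambda(N,T))$.

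If the algorithm treats the experts symmetrically, the numbering is irrelevant and Proposition 2 holds for every numbering.

With no restriction on $|K|$, the minimax black-box regret therefore has three regimes:
$$\Theta\!\left(\frac{nT}{\log T}\right)\ \text{ for }2\le T\le n\log n,$$
$$\Theta(n^2)\ \text{ for }n\log n\le T\le n\log^2n,$$
$$\Theta\!\left(\frac{n^{3/2}\sqrt T}{\log n}\right)\ \text{ for }T\ge n\log^2 n.$$

The table compares the last regime with what was known.

| | Entire hypercube | Worst subset |
|---|---|---|
| Exp2 | $\Theta(n\sqrt T)$ | $\Theta(n^{3/2}\sqrt T)$ |
| Best black-box algorithm | $\Theta(n\sqrt T)$ | $\Theta(n^{3/2}\sqrt T/\log n)$ **(this paper)** |
| Best geometric algorithm | $\Theta(n\sqrt T)$ | $\Theta(n\sqrt T)$ |

Thus the $\sqrt n$ improvement on the hypercube does not extend to subsets for any expert algorithm. An improvement by $\log n$ does extend, although Exp2 does not achieve it.

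Our algorithms use only a bound on the max-norm of the loss matrix. Section 5 draws the consequences for that model and for matrices of low approximate rank. The upper bounds are proved in Section 7 and the lower bounds in the appendix.

### 1.2 Relation to Previous Works

The closest lower bound is that of Audibert et al. (2011, 2014). They construct a set on which Exp2 with any fixed learning rate has regret $\Omega(n^{3/2}\sqrt T)$. Their proof uses the formula for Exp2, and Proposition 1 shows that its conclusion fails for other black-box algorithms. Fan et al. (2025) show that Exp2 is nearly optimal on every $K$ under a different assumption, which bounds the loss of each action instead of each coordinate.

Hazan et al. (2016) introduced experts with a hidden linear embedding. They bounded the regret in terms of the rank of the loss matrix, and Koren and Livni (2017) improved this bound. Open Problems 2 and 3 of Hazan et al. ask for analogous results for the max-norm and the approximate rank. The data-dependent bounds of Foster et al. (2017) apply to such matrices but lose factors polylogarithmic in $N$. Barman et al. (2018) treat structure that is known in advance. To our knowledge both problems have remained open.

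We use several existing ideas.

- Lower bounds built from one random walk per phase appear in Ben-David et al. (2009).
- Experts that split over time were studied, with upper and lower bounds, by Gofer et al. (2013). Cohen and Mannor (2017) cluster experts online.
- Our inner update is Prod (Cesa-Bianchi et al., 2007). Aggregating hypotheses that fitted earlier data appears in Assos et al. (2023).
- The logarithmic max-norm of the triangular matrix, its connection with the Hilbert matrix, and its square-root factorization are classical (Kwapień and Pełczyński, 1970; Bennett, 1977; Mathias, 1993). Its dyadic factorization is familiar from private counting (Dwork et al., 2010).

## 2 Algorithms and Regret Bounds

The *max-norm* of the matrix $L=(L_t(i))$ is
$$\|L\|_{\max}=\min\Big\{\max_t\|g_t\|_2\cdot\max_i\|x_i\|_2\ :\ L_t(i)=\langle g_t,x_i\rangle\text{ for all }t,i\Big\},$$
where the vectors may have any dimension. Every instance on a subset of the hypercube has $\|L\|_{\max}\le n$. After dividing by $n$, we assume in this section that $\|L\|_{\max}\le1$. In particular $|L_t(i)|\le1$.

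Neither algorithm computes a factorization. Both choose $p_t$ deterministically and satisfy their bounds on every admissible sequence, so the adversary may be adaptive. Both use the weights
$$h(r)=\frac{(1-1/\omega)^r}{r},\qquad r=1,2,\dots,$$
for a parameter $\omega>1$. These weights sum to $\log\omega$.

### 2.1 HarmonicFTL

The first algorithm computes a discounted leader in every round and follows a leader from a random earlier round.

> **Algorithm:** HarmonicFTL
>
> **Parameter:** $\omega>1$
>
> In round $t$:
> 1. Record an expert $i_t\in\arg\min_i\sum_{s<t}h(t-s)L_s(i)$.
> 2. For each $s<t$, put probability $h(t-s)/\log\omega$ on $i_s$. Put the remaining probability on expert 1.

**Theorem 3.** If $\|L\|_{\max}\le1$, then for any number of experts HarmonicFTL satisfies
$$\mathcal R_T\le\frac{\pi T+2\omega}{\log\omega}.$$

### 2.2 AnchorExp

For long horizons we divide time into $J$ blocks and group together experts whose losses were close in all completed blocks. Each group has an *anchor*, a weighted sum of the current losses of representatives of its ancestor groups. Inside a group we run Prod on the deviations from the anchor. Across groups we run exponential weights.

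Set
$$J=2+\lceil\sqrt{\log N}\,\rceil,\quad \omega=J,\quad B=\lceil T/J\rceil,\quad \epsilon=\frac1{\log J},\quad M=e^{64/\epsilon^3},$$
$$\eta=\min\Big\{\frac14,\ \log J\sqrt{\frac{\log N}{T}}\Big\},\qquad \lambda=\sqrt{\frac{2J\log M}{T}}.$$
Block $j$ is $I_j=\{(j-1)B+1,\dots,jB\}$. Rounds after $T$ have zero loss. The distance between two experts in block $j$ is
$$\operatorname{dist}_j(i,i')=\Big(\frac1B\sum_{t\in I_j}(L_t(i)-L_t(i'))^2\Big)^{1/2}.$$

> **Algorithm:** AnchorExp
>
> Start with the partition $\mathcal P_1=\{[N]\}$, expert weights $w(i)=1$ and cell weight $v([N])=1$. For $C\in\mathcal P_j$ and $s\le j$, let $\operatorname{rep}_s(C)$ be the smallest expert in the cell of $\mathcal P_s$ that contains $C$.
>
> In each round $t$ of block $j$:
> 1. For $C\in\mathcal P_j$, let $q_{t,C}$ be the distribution on $C$ proportional to $w$. Play $p_t=\sum_Cv(C)q_{t,C}\big/\sum_Cv(C)$.
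> 2. Observe $L_t$ and compute the anchors
> $$m_t(C)=\frac1{\log J}\sum_{s<j}h(j-s)\,L_t(\operatorname{rep}_s(C)).$$
> 3. For each $C\in\mathcal P_j$, multiply $v(C)$ by $\exp(-\lambda\,q_{t,C}^\top L_t)$. For each $i\in C$, multiply $w(i)$ by $1-\eta(L_t(i)-m_t(C))$.
>
> After block $j$:
>
> 4. Choose a maximal set of experts with pairwise $\operatorname{dist}_j$ greater than $\epsilon$, and assign every expert to a nearest member of this set. Split the cells of $\mathcal P_j$ by this assignment to obtain $\mathcal P_{j+1}$. Each new cell receives a copy of its parent's weight $v$.

**Theorem 4.** If $\|L\|_{\max}\le1$, then AnchorExp satisfies
$$\mathcal R_T=O\left(\log N+\frac{\sqrt{T\log N}}{\log(2+\log N)}\right).$$

Proposition 1 follows by running whichever of AnchorExp and HarmonicFTL with $\omega=2T$ has the smaller bound. If $|K|<N$, we duplicate an expert, which leaves the max-norm unchanged. Both algorithms take time polynomial in $NT$, the size of their input.

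## 3 Comparison of Exp2's and AnchorExp's Regret Proofs

Taylor's theorem for the log-partition function bounds the regret of Exp2 by
$$\frac{\log N}{\eta}+\frac{\eta T\sigma^2}{2}.$$
Here $\sigma^2$ is the supremum of the variance of $l^\top X$, over $\|l\|_\infty\le1$ and over distributions on $K$ proportional to $e^{\theta^\top X}$. On the entire hypercube these distributions are products, as Putta and Shetty observed, so $\sigma^2\le n/4$. On a subset, $\sigma^2$ can be of order $n^2$.

AnchorExp replaces this variance by the mean squared distance between the best expert's loss and its anchor. The anchor is a weighted sum over *past* representatives. The corresponding sum over *future* representatives is close to the expert's loss, because they will share its cell after the current block has been seen. The difference between the two sums is a discrete Hilbert transform. That transform has norm at most $\pi$, while the weights have total mass $\log J$. In the original units, the mean squared distance is therefore $O(n^2/\log^2J)$.

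## 4 Lower Bounds

One family of sets is hard in all three regimes.

**Theorem 5.** Let $d\ge1$, $k=2^d-1$ and $n\ge8\cdot2^d$. There is an explicit set $K\subseteq\{0,1\}^n$ of size $2^k$ such that, for every black-box algorithm, each of the following holds for some numbering and some fixed sequence of $L_\infty$ losses.

1. If $T\ge k$, then $\mathbb E[\mathcal R_T]\ge \dfrac{n\sqrt{kT}}{128\,d}$.
2. If $T\ge kd$, then $\mathbb E[\mathcal R_T]\ge \dfrac{nk}{256}$.

The adversary halves a set of surviving experts $k$ times. In hindsight, the losses of an expert depend only on when it was eliminated, so the loss matrix is triangular up to signs and repetitions. We realize such matrices in the hypercube with entries of order $n/d$.

The realization must be exact. Any difference between the past losses of two survivors could tell the player which of them will be eliminated first.

## 5 Max-Norm and Approximate Rank Cases

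Let $V(N,T)$ be the minimax expected regret with $N$ experts when the only promise is $\|L\|_{\max}\le1$. Open Problem 2 of Hazan et al. (2016) asks whether $V(N,T)=O(\sqrt T)$. The answer is no.

**Theorem 6.** For all $N\ge2$ and $T\ge1$, we have $V(N,T)=\Theta(\Lambda(N,T))$. Moreover, as $T\to\infty$, uniformly over $N\ge2^T$,
$$V(N,T)=(\pi+o(1))\frac{T}{\log T}.$$

Let $\operatorname{rank}_\delta(L)$ be the least rank of a matrix that differs from $L$ by less than $\delta$ in every entry. Their Open Problem 3 asks for regret $O(\sqrt{rT}+\delta\sqrt{T\log N})$ whenever $\operatorname{rank}_\delta(L)\le r$.

**Theorem 7.** Let $d\ge1$, $k=2^d-1$, $N=2^k$ and $T\ge k$. For every algorithm there is a matrix $L$ with entries in $\{-1,0,1\}$ such that
$$\mathbb E[\mathcal R_T]\ge\tfrac12\sqrt{kT}\qquad\text{and}\qquad\operatorname{rank}_\delta(L)=O(d^3/\delta^2)\ \text{ for all }\delta\in(0,1).$$

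At $\delta=k^{-1/4}$ the requested bound would be $O(d^{3/2}k^{1/4}\sqrt T)=o(\sqrt{kT})$. So this problem also has a negative answer.

## 6 Conclusions

We have determined, up to constants, the worst-case regret of black-box expert algorithms on subsets of the hypercube. For long horizons, ignoring the coordinates costs a factor $\Theta(\sqrt n/\log n)$ on the worst subset, while it costs only a constant on the hypercube itself. Our bounds concern the worst set of at most a given size. We leave open a characterization of the individual sets on which a black-box algorithm can match mirror descent.

## 7 Proofs

Throughout this section, fix a factorization $L_t(i)=\langle g_t,x_i\rangle$ with $\|g_t\|_2,\|x_i\|_2\le1$. It is used only in the analysis, so it may depend on the whole loss sequence.

### 7.1 The Weights

Let $\tau_j=\sum_{r\ge j}h(r)$. Define $H_{j,s}=h(j-s)$ for $s<j$, $H_{j,j}=0$, and $H_{j,s}=-h(s-j)$ for $s>j$.

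**Lemma 8.** We have $\sum_{j\ge1}\tau_j\le\omega$ and $\sum_{j\ge1}\tau_j^2\le2\omega$. For any vectors $y_1,\dots,y_Q$ of Euclidean norm at most one,
$$\sum_{j=1}^Q\Big\|\sum_{s=1}^QH_{j,s}y_s\Big\|_2^2\le\pi^2Q.$$

*Proof.* Put $\rho=1-1/\omega$. Then $\sum_j\tau_j=\sum_rrh(r)=\sum_r\rho^r\le\omega$. Since $ah(a)\le1$,
$$\sum_j\tau_j^2=\sum_{a,b\ge1}h(a)h(b)\min(a,b)\le2\sum_bh(b)\sum_{a\le b}ah(a)\le2\sum_bbh(b)\le2\omega.$$

The matrix $(H_{j,s})_{j,s\le Q}$ is a submatrix of a convolution operator on $\ell_2(\mathbb Z)$. The Fourier multiplier of this operator has modulus
$$2\Big|\sum_{r\ge1}\frac{\rho^r\sin r\theta}{r}\Big|=2\,|\arg(1-\rho e^{\mathrm i\theta})|\le\pi,$$
because $1-\rho e^{\mathrm i\theta}$ has positive real part. So the matrix has operator norm at most $\pi$. Apply this bound to each coordinate of the vectors $y_s$ and sum. ∎

### 7.2 HarmonicFTL Regret Proof

*Proof of Theorem 3.* The indices $s,t$ range over $[T]$. The remaining probability in round $t$ is $\tau_t/\log\omega$. Hence
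$$\log\omega\sum_tp_t^\top L_t\le\sum_{s<t}h(t-s)L_t(i_s)+\omega.$$

By Cauchy–Schwarz and Lemma 8,
$$\sum_{s<t}h(t-s)L_t(i_s)-\sum_{t<s}h(s-t)L_t(i_s)=\sum_t\Big\langle g_t,\sum_sH_{t,s}x_{i_s}\Big\rangle\le\pi T.$$

Fix any expert $i$. The definition of $i_s$, applied for each $s$, gives
$$\sum_{t<s}h(s-t)L_t(i_s)\le\sum_{t<s}h(s-t)L_t(i)=\sum_t(\log\omega-\tau_{T-t+1})L_t(i)\le\log\omega\sum_tL_t(i)+\omega.$$

Combine the three inequalities and divide by $\log\omega$. ∎

### 7.3 AnchorExp Regret Proof

**Lemma 9.** Step 4 splits each cell into at most $M$ cells.

*Proof.* Let $A$ have rows $g_t^\top/\sqrt B$ for $t\in I_j$. Its Frobenius norm is at most one. Thus $\|Ax_i\|_2\le1$, and $\operatorname{dist}_j(i,i')=\|Ax_i-Ax_{i'}\|_2$.

At most $16/\epsilon^2$ singular values of $A$ exceed $\epsilon/4$. Projecting onto their left singular vectors moves each $Ax_i$ by at most $\epsilon/4$. The experts chosen in step 4 therefore give points at pairwise distance more than $\epsilon/2$ in a unit ball of dimension at most $16/\epsilon^2$. By comparing volumes, there are at most $(1+4/\epsilon)^{16/\epsilon^2}\le M$ of them. ∎

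Now fix an expert $i$. Let $C_j$ be its cell in $\mathcal P_j$, and let $i_j=\min C_j$. For $t\in I_j$ write $m_t=m_t(C_j)$ and $\bar L_t=q_{t,C_j}^\top L_t$.

**Lemma 10.** We have
$$\sum_{t=1}^{JB}(L_t(i)-m_t)^2\le\frac{49\,JB}{\log^2J}.$$

*Proof.* For $t\in I_j$, the identity $\sum_{s=j+1}^Jh(s-j)=\log J-\tau_{J-j+1}$ gives
$$(m_t-L_t(i))\log J=\underbrace{\sum_{s=1}^JH_{j,s}L_t(i_s)}_{U_t}+\underbrace{\sum_{s=j+1}^Jh(s-j)\big(L_t(i_s)-L_t(i)\big)}_{E_t}-\underbrace{\tau_{J-j+1}L_t(i)}_{D_t}.$$
We bound the three terms as vectors in $\mathbb R^{JB}$.

First, $U_t=\langle g_t,\sum_sH_{j,s}x_{i_s}\rangle$. Each block has $B$ rounds, so Lemma 8 gives $\|U\|_2\le\pi\sqrt{JB}$.

Second, if $s>j$, then $i_s$ and $i$ were assigned to the same expert after block $j$. By maximality of the set in step 4, both are within $\epsilon$ of that expert, so $\operatorname{dist}_j(i_s,i)\le2\epsilon$. The triangle inequality gives
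$$\Big(\sum_{t\in I_j}E_t^2\Big)^{1/2}\le2\epsilon\sqrt B\,\log J=2\sqrt B.$$
Hence $\|E\|_2\le2\sqrt{JB}$.

Third, Lemma 8 with $\omega=J$ gives $\|D\|_2\le\sqrt{2JB}$.

The lemma follows because $\pi+2+\sqrt2<7$. ∎

*Proof of Theorem 4.* We first compare $\bar L_t$ with $L_t(i)$. All losses and anchors lie in $[-1,1]$ and $\eta\le1/4$, so every update multiplies an expert weight by at least $1/2$.

Consider the total $w$-weight of the cell containing $i$. It starts at $N$. In round $t$ it is multiplied by $1-\eta(\bar L_t-m_t)$, since all members of the cell have the same anchor. It cannot increase when the cell splits, and it is always at least $w(i)$. Therefore
$$\sum_{t=1}^T\log\big(1-\eta(L_t(i)-m_t)\big)\le\log N-\eta\sum_{t=1}^T(\bar L_t-m_t).$$
Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, then Lemma 10 and $JB\le T+J$. This gives
$$\sum_{t=1}^T(\bar L_t-L_t(i))\le\frac{\log N}\eta+\frac{49\eta(T+J)}{\log^2J}\le4\log N+\frac{50\sqrt{T\log N}}{\log J}+13J.\tag{1}$$

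Next we compare the player with $\bar L_t$. The sum of all cell weights $v(C)$ starts at one. By Hoeffding's lemma, round $t$ multiplies it by at most $\exp(-\lambda p_t^\top L_t+\lambda^2/2)$. By Lemma 9, each refinement multiplies it by at most $M$. After round $T$, the cell containing $i$ has weight $\exp(-\lambda\sum_{t\le T}\bar L_t)$. Taking logarithms,
$$\sum_{t=1}^T(p_t^\top L_t-\bar L_t)\le\frac{J\log M}\lambda+\frac{\lambda T}2=\sqrt{128\,TJ\log^3J}.\tag{2}$$

Finally, $J\log^5J=O(J^2)=O(\log N)$ and $\log J=\Theta(\log(2+\log N))$. Adding (1) and (2) proves the theorem. ∎

## Appendix A. Supplementary Proofs

Each lower bound below uses a random instance that is independent of the player's randomness. A bound on the average regret then holds for at least one fixed instance.

### A.1 The Decision Set

Let $k=2^d-1$, $n\ge8\cdot2^d$ and $\beta=n/32$.

**Lemma 11.** There are vectors $u_1,\dots,u_{k+1}\in\{0,1\}^n$ with the following properties.

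1. For each prefix or suffix $S\subsetneq[k+1]$, some $a_S\in[-1,1]^n$ satisfies $u_c^\top a_S=\frac\beta d\,\mathbf 1\{c\in S\}$ for all $c$.
2. For each $j\in[k+1]$, some $b_j\in[-1,1]^n$ satisfies $u_c^\top b_j=\beta\,\mathbf 1\{c=j\}$ for all $c$.

All the vectors $u_c,a_S,b_j$ vanish on the first $k$ coordinates.

*Proof.* Let $\nu$ be the largest power of two that is at most $n/4$. Then $\nu>n/8$ and $\nu\ge2^{d+1}$. Let $D$ be the power of two in $[d,2d)$. For $r=1,\dots,d$, reserve a separate group of
$$n_r=\max\{\nu2^{r-d},\ \nu/D\}$$
coordinates. Since $k+\sum_rn_r\le\nu/2+2\nu+\nu\le n$, the groups fit after the first $k$ coordinates. Each $n_r$ is a power of two, with $n_r\ge2^{r+1}$ and $n_r>n/(16d)=2\beta/d$.

At level $r$, divide $[2^d]$ into $2^r$ consecutive intervals of equal length. Assign to each interval $I$ a different nonconstant row $\chi_I$ of the Sylvester–Hadamard matrix of order $n_r$. These rows are orthogonal to each other and to the all-ones vector. So for intervals $I,I'$ of level $r$,
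$$\Big(\frac{\mathbf 1+\chi_I}2\Big)^{\!\top}\chi_{I'}=\frac{n_r}2\,\mathbf 1\{I=I'\}.$$

In group $r$, let $u_c$ equal $(\mathbf 1+\chi_I)/2$, where $I$ is the level-$r$ interval containing $c$. Here and below, unspecified coordinates are zero.

By the binary expansion of its length, a proper prefix or suffix $S$ is a disjoint union of these intervals, with at most one from each level. For each such interval $I$, of level $r$, let $a_S$ equal $\frac{2\beta}{dn_r}\chi_I$ in group $r$. Let $b_j$ equal $\frac{2\beta}\nu\chi_{\{j\}}$ in group $d$, whose size is $n_d=\nu$. All entries lie in $[-1,1]$, and the displayed identity gives the stated inner products. ∎

For $y\in\{0,1\}^k$, let $c(y)$ be the position of its first 1, with $c(0)=k+1$. Define
$$X(y)=(y,0,\dots,0)+u_{c(y)},\qquad K=\{X(y):y\in\{0,1\}^k\}.$$
The first $k$ coordinates show that $|K|=2^k$.

Name the experts by strings $y\in\{0,1\}^k$. Each $z\in\{0,1\}^k$ defines a numbering of $K$, in which expert $y$ is the vertex $X(y\oplus z)$. The index $c(y\oplus z)$ is the first position where $y$ differs from $z$.

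### A.2 Hypercube Lower Bounds

*Proof of Theorem 5, part 1.* Use $k$ phases of $P=\lfloor T/k\rfloor\ge T/(2k)$ rounds each, followed by zero losses. Draw independent uniform signs $\sigma_t$, and let $S_j$ be their sum over phase $j$. Set $z_j=\mathbf 1\{S_j>0\}$ and use the numbering given by $z$.

Let $f_j=\frac12(a_{\{j+1,\dots,k+1\}}-b_j/d)\in[-1,1]^n$. Then
$$u_c^\top f_j=\frac\beta{2d}\big(\mathbf 1\{c>j\}-\mathbf 1\{c=j\}\big).\tag{3}$$
In round $t$ of phase $j$, take $l_t=\sigma_t(-1)^{z_j}f_j$. By (3), the player observes
$$L_t(y)=\frac\beta{2d}\,\sigma_t\,(-1)^{y_j}\,\mathbf 1\{y_1=z_1,\dots,y_{j-1}=z_{j-1}\}.$$

This expression does not involve $z_j$. It is $\sigma_t$ times a function of the signs from earlier phases. Thus the observations before round $t$ are functions of $\sigma_1,\dots,\sigma_{t-1}$, and $L_t$ has mean zero given those signs. The player's expected loss is zero.

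Expert $z$ has total loss $-\frac\beta{2d}\sum_j|S_j|$. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{P/2}$, so
$$\mathbb E[\mathcal R_T]\ge\frac\beta{2d}\,k\sqrt{\frac T{4k}}=\frac{n\sqrt{kT}}{128\,d}.\qquad∎$$

*Proof of Theorem 5, part 2.* Draw $z$ uniformly and use its numbering. Independently draw Bernoulli variables $\xi_1,\xi_2,\dots$ with mean $1/d$. Put $j_t=1+\sum_{s<t}\xi_s$.

If $j_t>k$, take $l_t=0$. Otherwise write $j=j_t$ and take $l_t=\frac14a_{\{1,\dots,j-1\}}+\frac12\xi_tb_j$, which lies in $[-1,1]^n$. Then
$$L_t(y)=\frac\beta{4d}\,\mathbf 1\{c(y\oplus z)<j\}+\frac\beta2\,\xi_t\,\mathbf 1\{c(y\oplus z)=j\}.$$

The earlier observations are functions of $\xi_1,\dots,\xi_{t-1}$ and $z_1,\dots,z_{j-1}$. Condition on these variables. An expert that differs from $z$ before position $j$ has loss $\beta/(4d)$. Every other expert has loss $\beta/2$ with probability $1/(2d)$, and zero otherwise. So the player's conditional expected loss is $\beta/(4d)$, whatever it does.

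Expert $z$ always has zero loss. Hence
$$\mathbb E[\mathcal R_T]\ge\frac\beta4\,\mathbb E\sum_{t=1}^T\xi_t\mathbf 1\{j_t\le k\}\ge\frac\beta4\,\mathbb E\min\{k,Y\},\qquad Y=\sum_{t=1}^{kd}\xi_t.$$
The variable $Y$ has mean $k$ and variance at most $k$. Therefore
$$\mathbb E\min\{k,Y\}=k-\tfrac12\mathbb E|Y-k|\ge k-\tfrac12\sqrt k\ge k/2.$$
The regret is at least $\beta k/8=nk/256$. ∎

*Proof of Proposition 2.* If $n<16$, then $n\Lambda(N,T)=O(\sqrt T)$. Take $K=\{0,e_1\}$ and independent uniform signs as the first loss coordinate. Khintchine's inequality gives regret $\Omega(\sqrt T)$.

Now let $n\ge16$. Let $d_0$ be the largest $d\ge1$ with $8\cdot2^d\le n$ and $2^d-1\le\log_2N$, and put $k_0=2^{d_0}-1$. Since $\log_2N\le n$, maximality gives $k_0=\Theta(\log N)$ and $d_0=\Theta(\log(2+\log N))$.

If $T\ge k_0d_0$, both parts of Theorem 5 apply with $d=d_0$. The larger of the two bounds is $\Omega\big(n(k_0+\sqrt{k_0T}/d_0)\big)$, as required.

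If $T<k_0d_0$, take the largest $d\ge1$ with $(2^d-1)d\le T$. Then $d<d_0$, $d\le\log_2(T+1)$ and $T<2^{d+1}(d+1)$. It follows that $2^d-1=\Omega(T/\log(2T))$. Part 2 of Theorem 5 completes the proof. ∎

### A.3 Max-Norm and Approximate Rank Cases

*Proof of Theorem 6.* Theorems 3 and 4 give $V=O(\Lambda)$. For the converse, apply Proposition 2 with any $n\ge\log_2N$, divide the losses by $n$, and duplicate a fixed expert if there are fewer than $N$.

Theorem 3 with $\omega=T/\log T$ gives $V\le(\pi+o(1))T/\log T$. For the matching bound, name $2^T$ experts by $y\in\{0,1\}^T$ and draw $z$ uniformly. Put $\alpha=\pi/(\log T+8)$. Writing $c=c(y\oplus z)\in[T+1]$, set
$$L_t(y)=\alpha\big(\mathbf 1\{c\le t\}+\mathbf 1\{c=t\}\big).$$
The earlier losses are functions of $z_1,\dots,z_{t-1}$. Given these bits, every expert has expected loss $\alpha$. Expert $z$ has zero loss, so the expected regret is at least $\alpha T$.

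It remains to check the max-norm. Let $\gamma_r=4^{-r}\binom{2r}r$ for $r\ge0$, and $\gamma_r=0$ for $r<0$. Since $\sum_r\gamma_rx^r=(1-x)^{-1/2}$,
$$\mathbf 1\{c\le t\}=\sum_{s=1}^T\gamma_{t-s}\gamma_{s-c}.$$
We have $\gamma_0=1$ and $\gamma_r^2\le1/(\pi r)$ for $r\ge1$. So this factorization bounds the max-norm of the matrix $\mathbf 1\{c\le t\}$ by $1+(1+\log T)/\pi$. The matrix $\mathbf 1\{c=t\}$ has max-norm at most one. By the triangle inequality,
$$\|L\|_{\max}\le\alpha\Big(2+\frac{1+\log T}\pi\Big)\le1.\qquad∎$$

*Proof of Theorem 7.* Take the instance from part 1 of Theorem 5 with $n=8\cdot2^d$, and multiply its losses by $2d/\beta$. The entries now lie in $\{-1,0,1\}$, and the expected regret is at least $\frac12\sqrt{kT}$.

Every resulting matrix is obtained from the $k\times(k+1)$ matrix $F_{j,c}=\mathbf 1\{c>j\}-\mathbf 1\{c=j\}$ by repeating and reordering rows and columns, negating rows, and adding zero rows. These operations do not increase the approximate rank. By (3),
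$$F_{j,c}=\frac1n\sum_{s=1}^n64d\,(f_j)_s(u_c)_s.$$

Replace this average by an average over $r$ independent uniform indices $s$, using the same indices for all entries. The new matrix has rank at most $r$. By Hoeffding's inequality, each entry has error at least $\delta$ with probability at most $2\exp\big(-r\delta^2/(2(64d)^2)\big)$. There are fewer than $4^d$ entries. By a union bound, some choice of $r=O(d^3/\delta^2)$ indices makes every error smaller than $\delta$. ∎
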